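# Smoothness Removes the Condition Number from Resource-Constrained Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FEDBUD system of Liu and Wang, each edge node has long-term budgets for data volume and for privacy. We ask how accurate a $\mu$-strongly convex model these budgets can buy. They merge into one budget $Z$ on the sum of the inverse noise levels, which makes long training runs expensive. With condition number $\kappa$, the constant-step update has worst-case error $\Omega(\kappa/(\mu Z^2))$, and acceleration gives $O(\sqrt\kappa/(\mu Z^2))$. We show that higher-order smoothness removes this penalty, although nodes still upload only gradient steps. If the $p$-th derivative of the loss is $L_p$-Lipschitz for $p\le P$, a schedule fixed in advance attains error of order
$$\frac1{\mu Z^2}\Big(1+\min_{p\le P}\Big(\frac{L_p}{\mu^pZ^{p-1}}\Big)^{\frac1{p+1}}\Big).$$
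In high dimension this is optimal up to a constant when batch errors may be as large as the privacy noise. For $Z\ge L_2/\mu^2$ the error is of order $1/(\mu Z^2)$ at every condition number, which is optimal even with Gaussian noise alone. Logarithmic payments implement the schedule.

## I. INTRODUCTION

An edge node in private federated learning can reduce the noise in its upload by processing more data or by giving up more privacy. FEDBUD [1] prices both options. A node using data volume $B^t$ and privacy budget $\varepsilon^t$ in round $t$ adds noise proportional to $1/(B^t\varepsilon^t)$, subject to bounds on $\sum_t(B^t)^2$ and $\sum_t(\varepsilon^t)^2$. A gradient with noise level $\sigma$ therefore costs $1/\sigma$, instead of the usual $1/\sigma^2$. One precise round is cheaper than many rough rounds carrying the same information.

This creates two difficulties: 1) *Conditioning*: an ill-conditioned loss requires many rounds, so the budgets are spread thin; 2) *Gradient-only access*: higher-order methods need fewer iterations, but nodes do not upload higher derivatives.

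On the first difficulty, tuning the noise in each stage of the accelerated method of Ghadimi and Lan [2] leaves a factor $\sqrt\kappa$ in the error. This is the best dimension-free guarantee we know of. Van Dessel and Glineur [3] optimize accuracy schedules for given methods, and Sidford and Zhang [4] use acceleration under the $1/\sigma$ price of quantum mean estimation. Menart and Nikolov [5] prove lower bounds for nonsmooth losses with private oracles. Closest in spirit, Paing and Jacot [6] show that convex minimization costs no more than one accurate gradient when the price grows *faster* than the inverse square of the error. FEDBUD lies in the opposite regime.

On the second difficulty, the gain from higher-order smoothness is understood when higher derivatives are available [7], [8], [9]. With gradients alone it does not reduce the worst-case number of rounds, because quadratics are already hard [10].

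Our question is: *can higher-order smoothness save data volume and privacy, even though it cannot save rounds, and by how much?*

Answering it involves three challenges. 1) *Noisy differences*: subtracting gradients at nearby iterates returns mostly noise. 2) *Error accumulation*: errors from many cheap rounds must not build up. 3) *Distant queries*: our method queries far from its iterates, so a lower bound must allow this too.

Our contributions are as follows.

- We give a server protocol that exploits every order of smoothness. Above an explicit budget, its error does not depend on the condition number.
- We prove a matching lower bound, with no logarithmic gap, against all randomized adaptive servers.
- We cover all power costs with exponents between one and four, and show that logarithmic payments induce the required schedule.

## II. Problem Formulation and Analysis

### A. Federated Learning with Two Budgets

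The server wants to minimize $F:\mathbb R^d\to\mathbb R$, whose minimum is $F^*$. In round $t$ it broadcasts $w^t$. As in [1], node $k$ takes a gradient step of size $\eta$ on $B_k^t$ records and adds Gaussian noise of standard deviation $\eta C/(B_k^t\varepsilon_k^t)$ per coordinate. Uploads are averaged with weights proportional to $B_k^t$. Also as in [1], volumes are real numbers and $C$ does not depend on $w^t$. The budgets are
$$\sum_t(B_k^t)^a\le n_k,\qquad \sum_t(\varepsilon_k^t)^b\le m_k. \tag{1}$$
FEDBUD has $a=b=2$. We allow $a,b\in[1,4]$ and put $s=ab/(a+b)\in[1/2,2]$.

From the average upload the server recovers
$$g^t=\nabla F(w^t)+\zeta^t+\mathbf n^t,\qquad \mathbf n^t\sim N\big(0,I/(dz_t^2)\big), \tag{2}$$
where $\zeta^t$ is the batch error. We call $z_t$ the *precision* of the round and $z_t^s$ its *cost*. For one node, $z_t=B^t\varepsilon^t/(C\sqrt d)$, and Hölder's inequality turns (1) into
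$$\sum_t z_t^s\le Z^s \tag{3}$$
with $Z=n^{1/a}m^{1/b}/(C\sqrt d)$. Section III derives the same constraint for $N$ nodes.

A *protocol* chooses each $(w^t,z_t)$ from past answers and private randomness. It satisfies (3) on every run and outputs $w^T$ after $T$ rounds. It knows the constants in the assumptions below.

### B. Minimax Analysis

Fix an integer $P\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $P$ and $s$, and $A,A_0,A_1,A_2$ denote such constants. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** $F$ is $\mu$-strongly convex and $F(0)-F^*\le\Delta$.

**Assumption 2.** For $1\le p\le P$, the derivative $\nabla^pF$ is $L_p$-Lipschitz in operator norm. Here $\mu\le L_1<\infty$ and $L_p\in(0,\infty]$. An infinite $L_p$ imposes no condition.

**Assumption 3.** Given the past and $(w^t,z_t)$, the batch error is independent of $\mathbf n^t$, has mean zero, and satisfies $E|\zeta^t|^2\le z_t^{-2}$.

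Assumption 3 says that the privacy noise dominates, and it includes $\zeta^t=0$. Define
$$\kappa_p=\frac{L_p}{\mu^pZ^{p-1}},\quad \chi_p=2p-\frac{p-1}s,\quad K=1+\min_{p\le P}\kappa_p^{1/\chi_p},\quad \mathcal E=\frac{K^{2/s-1}}{\mu Z^2}. \tag{4}$$
Thus $\kappa_1$ is the condition number, $\chi_1=2$, and $\chi_p\ge2$. In FEDBUD, $s=1$ and $\chi_p=p+1$.

**Theorem 1.** Under Assumptions 1–3, in every dimension, there is a protocol whose precisions are fixed in advance and which satisfies
$$E[F(w^T)-F^*]\lesssim\min\{\Delta,\mathcal E\},\qquad T\lesssim\kappa_1^{\rho}\log(2+\mu\Delta Z^2),$$
where $\rho=\frac12+\frac1{2P}$.

**Theorem 2.** Consider any protocol with $T\ge1$ rounds.

1. In every dimension, some instance of Assumptions 1–3 with $\zeta^t=0$ has $E[F(w^T)-F^*]\ge\frac1{32}\min\{\Delta,1/(\mu Z^2)\}$.
2. If $d\ge AK^6\log(2KT)$, some instance of Assumptions 1–3 has $E[F(w^T)-F^*]\gtrsim\min\{\Delta,\mathcal E\}$.

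The proofs are in Appendices A and B. Together they identify the high-dimensional minimax error as $\min\{\Delta,\mathcal E\}$, up to constants. Enlarging $P$ with infinite $L_p$ brings $\rho$ arbitrarily close to $1/2$, so the protocol needs few more rounds than acceleration.

The case $P=1$ is the accelerated rate, which we regard as essentially known. The new effect is that $\kappa_p$ *decreases with the budget* for $p\ge2$. To interpret it, let $D=\sqrt{\mathcal E/\mu}$ be the scale of the final distance to the optimum. When $K\ge2$ and $p$ attains the minimum in (4), $K$ is of order $(L_pD^{p-1}/\mu)^{2/(3p+1)}$. This is the exponent of optimal $p$-th order methods [7], [9]. In effect, the server pays only for the iterations that such a method would make.

Part 2 of Theorem 2 uses a worst-case batch error. For Gaussian noise alone, we prove optimality only when $K$ is bounded or $s=2$.

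## III. Game Formulation

The server announces payments $R^0,\dots,R^{T-1}$. Node $k$ receives a share proportional to $\log(B_k^t\varepsilon_k^t/c_0)$. Following [1], where $c_0=1$, each node treats the sum of these scores as a given mean-field value $\phi^t$. With $r_t=R^t/\phi^t>0$ and unit costs $\alpha_k,\beta_k>0$, node $k$ solves
$$\max\ \sum_t\Big(r_t\log\frac{B_k^t\varepsilon_k^t}{c_0}-\alpha_k(B_k^t)^a-\beta_k(\varepsilon_k^t)^b\Big)\quad\text{subject to (1).} \tag{5}$$
Since our schedule is announced in advance, nodes can solve (5) exactly and need no virtual queues. Put $r=\sum_tr_t$ and $\pi_t=r_t/r$.

**Proposition 3.** The unique solution of (5) is $B_k^t=(\bar n_k\pi_t)^{1/a}$ and $\varepsilon_k^t=(\bar m_k\pi_t)^{1/b}$, where
$$\bar n_k=\min\{n_k,r/(a\alpha_k)\},\qquad \bar m_k=\min\{m_k,r/(b\beta_k)\}.$$
The aggregation weights do not depend on $t$, and
$$z_t=Z\pi_t^{1/s},\qquad Z=\frac{\sum_k\bar n_k^{1/a}}{C\big(d\sum_k\bar m_k^{-2/b}\big)^{1/2}}. \tag{6}$$
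For fixed $r$, every positive schedule with $\sum_tz_t^s=Z^s$ is induced by positive payments at a mean-field fixed point, provided $c_0$ is small enough.

The proof is in Appendix C. Nodes may hold different data, and $F$ is then the weighted average of their losses. A schedule that leaves budget unused can be scaled up, because the proof of Theorem 1 needs only upper bounds on the noise variance. We optimize accuracy here and do not minimize the total payment.

## IV. Methodology

For a random vector $X$, write $\|X\|=(E|X|^2)^{1/2}$. Expectations are conditional on the state at the start of the procedure under discussion.

### A. Gradient Differences from a Long Baseline

To estimate $\nabla F(x')-\nabla F(x)$ for nearby points, the server queries $p$ widely spaced points on the line through them and interpolates. The noise is then multiplied by the ratio of $|x'-x|$ to the spacing. Related uses of finite differences and Hessian-vector products appear in [11], [12], [13].

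**Proposition 4.** Let $p\ge2$, $L_p<\infty$ and $\omega>0$. There is a procedure $\mathrm{DIFF}(x,x',\omega)$ whose output $Y$ satisfies
$$\|Y-(\nabla F(x')-\nabla F(x))\|\le\omega|x'-x|.$$
It uses $p$ rounds whose precisions do not depend on $x,x'$. Its total cost is $c(\omega)=A_1(L_p/\omega^p)^{s/(p-1)}$.

The proof is in Appendix D.

### B. An Accelerated Step

Given $\nu>0$ and vectors $y,g$, let
$$\Gamma(u)=g+\nabla F(u)-\nabla F(y)+\nu(u-y).$$
This is the gradient of a $\nu$-strongly convex function, so it has a unique zero $\bar u$. A *solver* $\mathrm{PROX}(\nu,y,g)$ is a procedure returning $u$ with
$$\|\Gamma(u)\|\le\tfrac\nu4|\bar u-y|. \tag{7}$$

Now let $\psi$ be $\nu$-strongly convex with minimizer $x^*$. Suppose that $\psi-F-\frac{\nu_0}2|\cdot|^2$ is affine, where $\nu_0\in\{0,\nu\}$. For $0<\gamma\le1/2$ put
$$\nu'=\nu/\gamma^2,\qquad\lambda=\nu'-\nu,\qquad\Phi(x,v)=\psi(x)-\psi(x^*)+\tfrac\nu2|v-x^*|^2.$$
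A *step* from $(x,v)$ is the following inexact accelerated proximal update, in the manner of [8], [14].

1. Set $y=(x+\gamma v)/(1+\gamma)$ and obtain an estimate $g=\nabla\psi(y)+e$.
2. Set $u=\mathrm{PROX}(\lambda+\nu_0,y,g)$.
3. Obtain an estimate $g'=\nabla\psi(u)+e'$. Move to $(u,v^+)$, where $v^+=(1-\gamma)v+\gamma u-\gamma g'/\nu$.

Let $\tilde v=v^++\gamma e'/\nu$ be the value that $v^+$ would take if $e'$ were zero.

**Proposition 5.** If the solver used in the step satisfies (7), then
$$E\,\Phi(u,\tilde v)+\frac{\|\nabla\psi(u)\|^2}{24\nu'}\le(1-\gamma)\Phi(x,v)+\frac{2\|e\|^2}{\nu'}.$$

The proof is in Appendix E.

### C. A Recursive Solver

Fix $\gamma_0\le1/2$, depending only on $P$, so small that
$$J=\lceil12\gamma_0^{-1}\ln(10/\gamma_0)\rceil+2\quad\text{satisfies}\quad J\gamma_0^{1+1/P}\le\tfrac12. \tag{8}$$
Put $\omega_0=\gamma_0/100$.

**Algorithm 1: $\mathrm{PROX}(\nu,y_0,g_0)$**

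1. If $\nu\ge5L_1$, return $y_0-g_0/\nu$.
2. Otherwise let $\psi$ have gradient $g_0+\nabla F(w)-\nabla F(y_0)+\nu(w-y_0)$. Set $x=v=\mathrm{PROX}(\nu/\gamma_0^2,y_0,g_0)$.
3. Make $J-1$ steps on $\psi$ with $\gamma=\gamma_0$ and $\nu_0=\nu$. Estimate each required $\nabla\psi(w)$ by $g_0+\mathrm{DIFF}(y_0,w,\omega_0\nu)+\nu(w-y_0)$.
4. Return the last $u$.

**Proposition 6.** Algorithm 1 satisfies (7). It uses no rounds if $\nu\ge5L_1$. Otherwise, when run with any $2\le p\le P$ such that $L_p<\infty$, it has cost $\lesssim(L_p/\nu^p)^{s/(p-1)}$ and uses $\lesssim(L_1/\nu)^\rho$ rounds. Its precisions do not depend on $y_0,g_0$ or on the answers.

The proof is in Appendix F. This is the main tool: *a whole proximal problem costs a constant multiple of one gradient difference, whatever $L_1$ is*. Each level of the recursion multiplies the number of calls by $J$ and divides their cost by at least $2J$.

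### D. Complete Workflow

**Algorithm 2: Server protocol**

1. Set $x=v=0$ and $\delta_i=16^i\mathcal E$. Let $I\ge0$ be the least integer with $\delta_I\ge2\Delta$.
2. For $i=I-1,\dots,0$, set $K_i=3\min\{2^iK,\sqrt{\kappa_1}\}$. Make $\lceil4K_i\rceil$ steps on $\psi=F$ with $\nu=\mu$, $\nu_0=0$ and $\gamma=1/K_i$. Obtain each of $g,g'$ from one round of precision $(10/(\mu K_i\delta_i))^{1/2}$.
3. Output $x$.

The solver uses an index $p$ attaining the minimum in (4). Appendix A shows that the total cost is at most $(A_0Z)^s$, so the server runs Algorithm 2 with $Z/A_0$ in place of $Z$.

## V. Comparison

Take $s=1$. Rescheduling the noise alone cannot give the original update the rate of Theorem 1.

**Proposition 7.** Consider $w^{t+1}=w^t-\eta g^t$ with $w^0=0$ and $0<\eta\le1/L_1$. For every horizon and every fixed schedule satisfying (3), some quadratic instance with $\zeta^t=0$ has expected error at least $\min\{\Delta/4,\kappa_1/(64\mu Z^2)\}$.

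The proof is in Appendix G. The table gives worst-case errors in units of $1/(\mu Z^2)$, for large $\Delta$.

| Protocol | Error |
|---|---|
| Constant-step update [1] | $\Omega(\kappa_1)$ |
| Acceleration [2] with tuned noise | $O(\sqrt{\kappa_1})$ |
| Algorithm 2, Lipschitz Hessian | $O\big(1+(L_2/(\mu^2Z))^{1/3}\big)$ |
| Algorithm 2, Lipschitz $p$-th derivative | $O\big(1+\kappa_p^{1/(p+1)}\big)$ |

For example, consider logistic regression with features in the unit ball and ridge parameter $\mu\le1$. Each $L_p$ is bounded by a constant depending only on $p$. The accelerated guarantee loses a factor $\mu^{-1/2}$ at every budget. Theorem 1 improves on it as soon as $\mu Z^2\gg1$, and loses only a constant once $Z\ge\mu^{-p/(p-1)}$.

## VI. Conclusion

Under joint data-volume and privacy budgets, the price of ill-conditioning is governed by $L_p/(\mu^pZ^{p-1})$, and for $p\ge2$ it disappears as the budgets grow. The result concerns rates: the constants in the recursion are large, and we have run no experiments. It remains open whether the factor $K^{2/s-1}$ is necessary when the only error is isotropic Gaussian noise.

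## Appendix A. Proof of Theorem 1

*Accuracy.* In Algorithm 2 the potential $\Phi$ is the same in all stages, and $\Phi(0,0)\le2\Delta\le\delta_I$. Let $z$ be the precision of the direct queries in stage $i$. Then $\|e\|^2,\|e'\|^2\le2/z^2$ and $\nu'=\mu K_i^2$.

The error $e'$ has mean zero given $(u,\tilde v)$, so
$$E\Phi(u,v^+)=E\Phi(u,\tilde v)+\frac{\|e'\|^2}{2\nu'}.$$
Proposition 5 therefore gives
$$E\Phi(u,v^+)\le(1-\gamma)\Phi(x,v)+\frac5{\mu K_i^2z^2}=(1-\gamma)\Phi(x,v)+\frac{\gamma\delta_i}2.$$
If $E\Phi\le\delta_{i+1}$ before stage $i$, then afterwards $E\Phi\le16e^{-4}\delta_i+\delta_i/2\le\delta_i$. Hence the output has expected error at most $\mathcal E$.

*Cost.* Since $1/2\le s\le2$, the direct queries of stage $i$ cost
$$\lesssim K_i^{1-s/2}(\mu\delta_i)^{-s/2}\lesssim2^{i(1-5s/2)}Z^s\le2^{-i/4}Z^s.$$

The solver is called with parameter $\lambda=\mu(K_i^2-1)$. If $K_i=3\sqrt{\kappa_1}$, then $\lambda\ge8L_1$ and these calls are free. Otherwise $K_i=3\cdot2^iK$ and $K<\sqrt{\kappa_1}$. The minimum in (4) is then attained at some $p\ge2$, and $\kappa_p\le K^{\chi_p}$. By Proposition 6 the solver calls of this stage cost
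$$\lesssim K_i\Big(\frac{L_p}{\mu^pK_i^{2p}}\Big)^{\frac s{p-1}}=Z^s\big(\kappa_pK_i^{-\chi_p}\big)^{\frac s{p-1}}\le2^{-i/P}Z^s,$$
where we used $s\chi_p\ge1$. Summing over $i$ bounds the total cost by $(A_0Z)^s$ for some $A_0\ge1$.

Replacing $Z$ by $Z/A_0$ enforces (3) and multiplies $\mathcal E$ by at most a constant. If the resulting error bound exceeds $\Delta$, the server outputs $0$ instead.

*Rounds.* Since $3\le K_i\le3\sqrt{\kappa_1}$ and $\rho\ge1/2$, stage $i$ uses
$$\lesssim K_i\big(1+(\kappa_1/K_i^2)^\rho\big)\lesssim\kappa_1^\rho$$
rounds. There are $\lesssim\log(2+\mu\Delta Z^2)$ stages, and no precision depends on an answer. ∎

## Appendix B. Proof of Theorem 2

### Part 1

We use Assouad's method. Let $F(w)=\frac\mu2|w-\bar w|^2$, where $\bar w$ is uniform on $\{\pm\tau\}^d$ and
$$d\tau^2=\min\{1/(4\mu^2Z^2),\,2\Delta/\mu\}.$$
Assumptions 1 and 2 hold.

Since $s\le2$, constraint (3) implies $\sum_tz_t^2\le Z^2$. Consider two values of $\bar w$ that differ in one coordinate. By the chain rule, the Kullback–Leibler divergence between the laws of their transcripts is $2\tau^2\mu^2d\,E\sum_tz_t^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

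Each output coordinate thus misses the correct sign with probability at least $1/4$. The expected error is at least $\mu d\tau^2/8$, which proves the claim.

### Part 2

We combine Nesterov's chain [10] with the random hiding of links used in [15], [16]. A threshold that grows with the norm of the query handles distant queries.

If $\mathcal E>\Delta$, enlarge $Z$ until $\mathcal E=\Delta$. The protocol remains admissible and $K$ does not increase. We may therefore assume $\mathcal E\le\Delta$.

*The function.* Fix a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Then
$$\max\{0,\tau-1\}\le\varphi(\tau)\le\max\{0,\tau\}.$$
For an integer $M\ge1$, let $v_1,\dots,v_M$ be a uniformly random orthonormal family in $\mathbb R^d$. Write $x_i=\langle v_i,x\rangle$, set $x_0=4M$, and let $\langle x\rangle=\sqrt{1+|x|^2}$. With $\theta=\theta_0/M^3$, define
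$$f_i(x)=\varphi\big(x_{i-1}-x_i-\theta\langle x\rangle\big),\qquad f(x)=\sum_{i=1}^Mf_i(x)+\frac{|x|^2}{16M^2}.$$

Every derivative of positive order of $\varphi$ and of $\langle\cdot\rangle$ is bounded, uniformly in $d$. Take a unit vector $h$ and put $h_0=0$ and $h_i=\langle v_i,h\rangle$. For $2\le j\le P+1$, the chain rule gives
$$\nabla^jf_i(x)[h,\dots,h]=\varphi^{(j)}(\cdot)\,(h_{i-1}-h_i)^j+O(\theta).$$
Moreover,
$$\sum_i|h_{i-1}-h_i|^j\le\Big(\sum_i|h_{i-1}-h_i|^2\Big)^{j/2}\le2^j.$$
Choose $\theta_0\le1/8$ small enough in terms of $P$. Since $\varphi''\ge0$, we obtain
$$\nabla^2f\succeq\Big(\frac1{8M^2}-O(M\theta)\Big)I\succeq\frac I{16M^2}.$$
By polarization, the operator norms of $\nabla^2f,\dots,\nabla^{P+1}f$ are all $\lesssim1$.

We have $f\ge0$ and $f(0)\le4M$. Evaluating at $4M\sum_iv_i$ gives $\min f\le M$.

Let $k(x)$ be the largest $i\in\{1,\dots,M\}$ with $|x_i|>\theta|x|/2$, or $0$ if there is none. If $k(x)<M$, then $|x_M|\le\theta|x|/2$, and telescoping gives
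$$f(x)\ge3M-M\theta-2M\theta|x|+\frac{|x|^2}{16M^2}\ge3M-M\theta-16M^4\theta^2\ge2M. \tag{9}$$

*The batch error.* For $i\ge k(x)+2$ the argument of $\varphi$ in $f_i$ is negative, so $\nabla f_i(x)=0$. Also $|\nabla f_i|\le\sqrt2+\theta\le2$ everywhere. Set $f_{M+1}=0$.

At a query $x$ of precision $z$, draw a Bernoulli variable $\xi$ of mean $q=\min\{1,4z^2\}$ and put
$$\zeta=(\xi/q-1)\nabla f_{k(x)+1}(x).$$
Its mean is zero and its second moment is at most $4(1-q)/q\le z^{-2}$. The answer is
$$\sum_{i\le k(x)}\nabla f_i(x)+\frac\xi q\nabla f_{k(x)+1}(x)+\frac x{8M^2}+\mathbf n. \tag{10}$$

*Progress.* Consider a protocol for $f$ with budget $Z_0=(M/8)^{1/s}$. Let $S_t$ count the rounds before $t$ in which $\xi=1$. Since $q\le4z^s$, we have $ES_T\le M/2$, and so $\Pr(S_T\ge M)\le1/2$.

Let $\Omega$ collect the protocol's randomness, the standardized Gaussian noises, and independent uniform variables that generate the $\xi$'s. Define an auxiliary run with the same $\Omega$. In round $t$ it answers by (10), but computes $k(x)$ using only the indices $i\le S_t$.

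Fix $j<M$. In the auxiliary run, $v_{j+1},\dots,v_M$ are not used before the $(j+1)$-th round with $\xi=1$. Hence the event $\{S_t=j\}$, and the point $w^t$ on that event, are determined by $(\Omega,v_1,\dots,v_j)$. Given these, each $v_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. The spherical cap bound gives
$$\Pr\big(S_t=j,\ |\langle v_i,w^t\rangle|>\theta|w^t|/2\big)\le2e^{-(d-M)\theta^2/8}\Pr(S_t=j).$$

Sum over $j$, $i$ and $0\le t\le T$. For $d\ge AM^6\log(2MT)$ the total is at most $1/4$. Outside these events $k(w^t)\le S_t$ for all $t$, and by induction the two runs coincide.

The true output therefore has $k(w^T)<M$ with probability at least $1/4$. By (9),
$$E[f(w^T)-\min f]\ge M/4,$$
and some fixed family $v_1,\dots,v_M$ satisfies the same bound.

*Scaling.* Put $G=Z_0/Z$, $\ell=G/(16M^2\mu)$ and $F(w)=G\ell f(w/\ell)$. Then $F$ is $\mu$-strongly convex. Precision $z$ for $F$ corresponds to precision $Gz$ for $f$, so budget $Z$ corresponds to budget $Z_0$.

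The operator norm of $\nabla^{p+1}F$ is $\lesssim G\ell^{-p}$. It is thus at most $A_2M^{\chi_p}\mu^pZ^{p-1}$ for some $A_2\ge1$. Take $M=\lfloor(K-1)/A_2\rfloor$. If $M=0$, then $K\lesssim1$ and Part 1 suffices.

Otherwise $A_2M^{\chi_p}\le(K-1)^{\chi_p}\le\kappa_p$ for every $p$, which is Assumption 2. We also have $M\le K\le3A_2M$ and
$$G\ell M=\frac{8^{-2/s}M^{2/s-1}}{16\mu Z^2}.$$
Consequently $F(0)-F^*\le4G\ell M\le\mathcal E\le\Delta$, and the expected error is at least $G\ell M/4\gtrsim\mathcal E$. ∎

## Appendix C. Proof of Proposition 3

Problem (5) separates into a volume part and a privacy part. With $x_t=(B_k^t)^a$ and $X=\sum_tx_t$, the volume part is
$$\frac ra\sum_t\pi_t\log\frac{x_t}X+\Big(\frac ra\log X-\alpha_kX\Big).$$
By Gibbs' inequality the first term is uniquely maximized at $x_t/X=\pi_t$. The second is uniquely maximized over $X\le n_k$ at $\bar n_k$. The privacy part is handled in the same way.

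The weights are proportional to $\bar n_k^{1/a}$. The aggregated gradient noise has second moment
$$\frac{dC^2\sum_k(\varepsilon_k^t)^{-2}}{(\sum_kB_k^t)^2},$$
which gives (6).

To induce a given schedule, take $r_t=r(z_t/Z)^s$. The responses do not depend on $c_0$, so we may choose $c_0<\min_{k,t}B_k^t\varepsilon_k^t$. Then $\phi^t=\sum_k\log(B_k^t\varepsilon_k^t/c_0)$ and $R^t=r_t\phi^t$ are positive and consistent with these responses. ∎

## Appendix D. Proof of Proposition 4

Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange polynomials for the nodes $\tau_i=i/(p-1)$. Put
$$\Lambda=2+\sum_i\max_{[0,1]}|\ell_i'|,\qquad H=\Big(\frac\omega{4\Lambda L_p}\Big)^{\frac1{p-1}},\qquad z=\frac{4\Lambda}{\omega H}.$$
The procedure uses $p$ rounds of precision $z$ and discards any it does not need. This gives the stated cost. Each answer has root mean square error at most $\sqrt2/z\le\omega H/(2\Lambda)$.

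Let $h=|x'-x|$. If $h=0$, return $0$. If $h\ge H$, query $x'$ and $x$ and subtract the answers. The error is at most $\omega H/\Lambda\le\omega h$.

If $0<h<H$, let $G(\tau)=\nabla F(x+\tau H(x'-x)/h)$ and $\bar\tau=h/H$. The target is $G(\bar\tau)-G(0)$. Obtain answers $\hat G_i$ for the values $G(\tau_i)$ and return
$$Y=\sum_i\big(\ell_i(\bar\tau)-\ell_i(0)\big)\hat G_i.$$
The absolute values of the coefficients sum to at most $\Lambda\bar\tau$. The formula is exact for the Taylor polynomial $Q$ of $G$ at $0$ of degree $p-1$. On $[0,1]$,
$$|G(\tau)-Q(\tau)|\le L_pH^p\tau^p\le\frac{\omega H\tau}{4\Lambda}.$$
The root mean square error of $Y$ is therefore at most
$$\Lambda\bar\tau\Big(\frac{\omega H}{2\Lambda}+\frac{\omega H}{4\Lambda}\Big)+\frac{\omega H\bar\tau}{4\Lambda}\le\omega h.\qquad∎$$

## Appendix E. Proof of Proposition 5

We first record two consequences of (7). For a solver with parameter $\hat\nu$, strong convexity gives $|u-\bar u|\le|\Gamma(u)|/\hat\nu$. Hence
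$$\tfrac34|\bar u-y|\le\|u-y\|\le\tfrac54|\bar u-y|,\qquad\|\Gamma(u)\|\le\tfrac{\hat\nu}3\|u-y\|. \tag{11}$$

Write $h=\nabla\psi(u)$, $m=(1-\gamma)v+\gamma u$ and $\psi^*=\psi(x^*)$. Convexity and strong convexity give
$$\psi(u)-\psi^*\le(1-\gamma)\big[\psi(x)-\psi^*+\langle h,u-x\rangle\big]+\gamma\big[\langle h,u-x^*\rangle-\tfrac\nu2|u-x^*|^2\big].$$
Expanding $\tilde v=m-\gamma h/\nu$ and using convexity of the squared norm gives
$$\tfrac\nu2|\tilde v-x^*|^2\le(1-\gamma)\tfrac\nu2|v-x^*|^2+\gamma\tfrac\nu2|u-x^*|^2-\gamma\langle h,m-x^*\rangle+\frac{|h|^2}{2\nu'}.$$
We have $(1-\gamma)(u-x)+\gamma(u-m)=(1-\gamma^2)(u-y)$ and $1-\gamma^2=\lambda/\nu'$. Adding the two inequalities thus yields
$$\Phi(u,\tilde v)\le(1-\gamma)\Phi(x,v)+\frac{|h+\lambda(u-y)|^2-\lambda^2|u-y|^2}{2\nu'}. \tag{12}$$

Condition on $g$ and put $S=\nu'\|u-y\|$. The solver's residual is $\Gamma(u)=h+\lambda(u-y)+e$, and its parameter is at most $\nu'$. By (11),
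$$\|h+\lambda(u-y)\|\le S/3+|e|,\qquad\|h\|^2\le(4S/3+|e|)^2\le4S^2+2|e|^2.$$
Since $\lambda\ge\frac34\nu'$, the numerator in (12) has mean at most
$$\tfrac29S^2+2|e|^2-\tfrac9{16}S^2\le2|e|^2-\tfrac13S^2\le\tfrac{13}6|e|^2-\tfrac1{12}\|h\|^2.$$
Substitute this into (12) and average over $g$. ∎

## Appendix F. Proof of Proposition 6

Let $x^*$ minimize the function $\psi$ of Algorithm 1, and put $D=|x^*-y_0|$. We must show that $\|\nabla\psi(u)\|\le\nu D/4$. We argue by induction on the recursion depth.

*Base case.* If $\nu\ge5L_1$, the residual is $\nabla F(u)-\nabla F(y_0)$, whose norm is at most $L_1|g_0|/\nu$. Since $|g_0|=|\nabla\psi(y_0)|\le(L_1+\nu)D$, this is at most $6\nu D/25<\nu D/4$.

*Warm start.* Let $\nu<5L_1$ and write $\gamma=\gamma_0$. The exact solution of the first recursive call minimizes $\psi(w)+\frac\lambda2|w-y_0|^2$. Comparison with $w=x^*$ shows that it lies within distance $D$ of $y_0$. By (7) and (11), the returned point satisfies
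$$\|u-y_0\|\le\tfrac54D,\qquad\|u-x^*\|\le\tfrac94D,\qquad\|\nabla\psi(u)\|\le\tfrac32\nu'D.$$
Strong convexity and the Cauchy–Schwarz inequality give
$$E\Phi(u,u)\le E\langle\nabla\psi(u),u-x^*\rangle\le4\nu'D^2. \tag{13}$$

*Contraction.* For one step, let $V$, $\tilde V$ and $V^+$ be the expectations of $\Phi(x,v)/\nu$, $\Phi(u,\tilde v)/\nu$ and $\Phi(u,v^+)/\nu$. Since $y$ lies between $x$ and $v$, we have $E|y-x^*|^2\le2V$. Also $E|u-x^*|^2\le2\tilde V$. Proposition 4 gives
$$E|e|^2\le\omega_0^2\nu^2(2D^2+4V),\qquad E|e'|^2\le\omega_0^2\nu^2(2D^2+4\tilde V).$$
Using Proposition 5 with $\gamma\le1/2$ and $\omega_0\le1/200$, we get
$$\tilde V+\frac{\|\nabla\psi(u)\|^2}{24\nu\nu'}\le(1-0.99\gamma)V+2\gamma\omega_0^2D^2. \tag{14}$$

The error $e'$ may be biased, so we use $|X+Y|^2\le(1+\gamma/2)|X|^2+(1+2/\gamma)|Y|^2$. It gives
$$V^+\le(1+\gamma/2)\tilde V+2\gamma\omega_0^2(2D^2+4\tilde V)\le(1+0.51\gamma)\tilde V+4\gamma\omega_0^2D^2.$$
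Together with (14), this yields
$$V^+\le(1-\gamma/3)V+7\gamma\omega_0^2D^2.$$

By (8) and (13), after $J-2$ steps,
$$V\le\big(4\gamma^{-2}(\gamma/10)^4+21\omega_0^2\big)D^2=25\omega_0^2D^2.$$
Applying (14) to the last step gives
$$\|\nabla\psi(u)\|^2\le24\cdot26\,\omega_0^2\nu\nu'D^2=0.0624\,\nu^2D^2\le\nu^2D^2/16.$$
This proves (7).

*Cost.* Let $W(\nu)$ be the cost of the solver. It makes $J$ recursive calls and at most $2J$ calls to DIFF, so
$$W(\nu)\le JW(\nu')+2Jc(\omega_0\nu).$$
We have $c(\omega_0\nu')=\gamma^{2sp/(p-1)}c(\omega_0\nu)$ and $2sp/(p-1)\ge1+1/P$. By (8), $Jc(\omega_0\nu')\le c(\omega_0\nu)/2$. Induction gives $W(\nu)\le4Jc(\omega_0\nu)$, which is the stated bound.

*Rounds.* Let $j\ge1$ be the recursion depth, so that $\gamma^{-2(j-1)}<5L_1/\nu$. The number of rounds is at most
$$2p(J+\dots+J^j)\le4pJ^j.$$
By (8), $J\le\gamma^{-2\rho}$, so this is at most $4pJ(5L_1/\nu)^\rho$. The tree of calls and all their accuracies are determined by $\nu$, and hence so are the precisions. ∎

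## Appendix G. Proof of Proposition 7

Take $F(w)=\frac\mu2|w-\bar w|^2$ with $F(0)=\Delta$. The expected error is exactly
$$(1-\eta\mu)^{2T}\Delta+\frac{\mu\eta^2}2\sum_{t<T}(1-\eta\mu)^{2(T-1-t)}z_t^{-2}.$$
Let $m=\lceil1/(2\eta\mu)\rceil$. Bernoulli's inequality gives $(1-\eta\mu)^j\ge1/2$ for $0\le j<m$.

If $T<m$, the first term is at least $\Delta/4$. Otherwise, by Jensen's inequality and (3), the last $m$ rounds satisfy $\sum z_t^{-2}\ge m^3/Z^2$. The second term is then at least
$$\frac{\mu\eta^2m^3}{8Z^2}\ge\frac1{64\eta\mu^2Z^2}\ge\frac{\kappa_1}{64\mu Z^2}.\qquad∎$$
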